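# A Short Proof of the Oracle Inequalities for Aggregated Expectile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gu and Zou (2019) showed that an exponentially weighted aggregate of expectile regression estimators performs almost as well as the best candidate when the errors are sub-exponential. We give a short, self-contained proof of their two oracle inequalities. It rests on one expansion of the exponential function, in which the linear term is negative and the higher-order terms are bounded by a geometric series. The conclusions keep their constants, one assumption is removed, and the range of the tuning parameter is enlarged. Two factors that appear in the original proof are missing from the original statement of that range. We restore them and show by examples that the theorem is false without either one.

**Keywords:** Expectile regression, Exponential weighting, Model aggregation, Oracle inequality.

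## 1 Introduction

The expectiles of Newey and Powell (1987) generalize the mean by weighting positive and negative deviations differently. For $\tau\in(0,1)$, let $\Psi_\tau(u)=|\tau-I(u<0)|u^2$. The $\tau$th conditional expectile of a response $Y$ given covariates $\mathbf X$ is the function $e_\tau$ determined by

$$\mathbb E\{\Psi_\tau'(Y-e_\tau(\mathbf X))\mid \mathbf X\}=0. \tag{1}$$

When several estimators of $e_\tau$ are available, they can be averaged with weights that decay exponentially in their validation losses. Gu and Zou (2019) studied this procedure, which they call AEREW, building on work of Yang (2001, 2004) and Catoni (2004). Their Theorem 1 bounds the risk of the aggregate by the risk of any candidate plus a term inversely proportional to the validation sample size.

The only earlier proof of this theorem that we know is the original one. It expands a log-Laplace transform by Lemma 3.6.1 of Catoni (2004), and then controls third central moments under a family of tilted measures. The resulting bound is integrated with the help of two exponential moment estimates.

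The closest general method is due to Juditsky et al. (2008, Theorem 4.2). They obtain an oracle inequality whenever the expected exponential of a loss difference has a suitable concave majorant. Audibert (2009) and Dalalyan and Tsybakov (2012) treat general priors, and van Erven et al. (2015) study the underlying property under the name *stochastic exp-concavity*. These results leave the property to be verified for each loss. For the squared loss, one can use the fact that a loss difference is affine in the noise, but this fails for $\Psi_\tau$ when $\tau\ne1/2$. The short proofs of Dalalyan (2022) and Høgsgaard et al. (2026) concern exponential weights without sequential averaging, for fixed-design squared loss and for bounded losses respectively.

In this article we verify stochastic exp-concavity directly from the moments of the error. No tilted measure, concave majorant or auxiliary theorem on sub-exponential variables is needed. The whole proof consists of this verification and a standard telescoping step.

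Section 2 states the theorem and compares it with the original. Section 3 explains why the original condition on the tuning parameter must be corrected. The complete proof of the theorem is in the appendix and does not depend on Section 3.

## 2 The Aggregated Estimator and Its Risk

### 2.1 Setup and notation

Let $(\mathbf X_i,Y_i)$, $1\le i\le n$, and $(\mathbf X,Y)$ be independent and identically distributed. Write

$$Y=m(\mathbf X)+\sigma(\mathbf X)\varepsilon, \tag{2}$$

where $\sigma(\mathbf X)>0$, $\mathbb E(\varepsilon\mid\mathbf X)=0$ and $\operatorname{var}(\varepsilon\mid\mathbf X)=1$. The error may depend on $\mathbf X$. The prediction risk of an estimator $f$ is

$$R(f)=\mathbb E\Psi_\tau(Y-f(\mathbf X)),$$

where the expectation includes the randomness of $f$. Put $\underline c=\min(\tau,1-\tau)$ and $\bar c=\max(\tau,1-\tau)$.

### 2.2 The aggregation algorithm

Split the sample at random, and relabel it so that the first $n_0$ observations are used for training and the other $N=n-n_0$ for validation. Let $f_1,f_2,\ldots$ be finitely or countably many estimators fitted to the training part. Given prior probabilities $\pi_j$ and a tuning parameter $\lambda>0$, define

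$$W_{j,i}=\frac{\pi_j\exp\{-\lambda\sum_{k=n_0+1}^{i-1}\Psi_\tau(Y_k-f_j(\mathbf X_k))\}}{\sum_l\pi_l\exp\{-\lambda\sum_{k=n_0+1}^{i-1}\Psi_\tau(Y_k-f_l(\mathbf X_k))\}},\qquad n_0<i\le n+1. \tag{3}$$

The single-split estimator (Algorithm 1 of Gu and Zou) is

$$\hat e=\frac1N\sum_{i=n_0+1}^n g_i,\qquad\text{where } g_i=\sum_jW_{j,i}f_j.$$

The multiple-split estimator (their Algorithm 2) is the average of these estimators over several random splits.

### 2.3 Oracle inequalities

**Theorem 1.** *In model (2), suppose that the following hold almost surely, for positive constants $A_\tau$, $C_0$ and $K$:*

*(C1) $\sup_j|f_j(\mathbf X)-e_\tau(\mathbf X)|\le A_\tau$.*

*(C2) $\sigma(\mathbf X)\le C_0$.*

*(C3) $\{\mathbb E(|\varepsilon|^k\mid\mathbf X)\}^{1/k}\le kK$ for all $k\ge1$.*

*Let $L=\bar c(A_\tau+3C_0K)$, and let*

$$0<\lambda\le\frac{\underline c}{8L^2}. \tag{4}$$

*Then both the single-split and the multiple-split estimator satisfy*

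$$R(\hat e)\le\inf_j\left\{\frac{\log(1/\pi_j)}{\lambda(n-n_0)}+R(f_j)\right\} \tag{5}$$

*and*

$$\mathbb E(\hat e(\mathbf X)-e_\tau(\mathbf X))^2\le\inf_j\left\{\frac{\log(1/\pi_j)}{\lambda\underline c(n-n_0)}+\frac{\bar c}{\underline c}\,\mathbb E(f_j(\mathbf X)-e_\tau(\mathbf X))^2\right\}. \tag{6}$$

**Remark 1** (The original condition). The conclusions (5) and (6) are exactly those of Gu and Zou. They assume in addition that $|e_\tau(\mathbf X)|\le B_\tau$, and they set $K_\tau=2\bar c(K+B_\tau)$ and $D_\tau=4eK_\tau$. With their functions $\mathscr M_0$ and $\mathscr M_2$ evaluated and two factors restored, their condition reads

$$\lambda\le\min\left\{\frac1{2C_0A_\tau D_\tau},\ \frac{\underline c\exp\{-\bar cA_\tau/(C_0D_\tau)\}}{16\sqrt2\,e^{1/4}C_0^2K_\tau^2+32e^{1/8}\bar c^2A_\tau^2}\right\}. \tag{7}$$

Their statement omits the factor $K_\tau^2$ from the last denominator, although it appears in their Lemma 2(b). It also has $A_\tau$ there in place of the $A_\tau^2$ in their display (13). Section 3 shows that both corrections are necessary, so the uncorrected statement cannot be proved. We refer throughout to the manuscript version of their paper, and have not checked the typeset version.

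**Remark 2** (The whole range is covered). Since $K_\tau\ge2\bar cK$, the last denominator in (7) is at least $\bar c^2(116C_0^2K^2+36A_\tau^2)$. On the other hand,

$$8L^2\le\bar c^2(96C_0^2K^2+32A_\tau^2).$$

Thus every $\lambda>0$ allowed by (7) is allowed by (4), and the range (4) is strictly larger. The bound $B_\tau$ is not needed.

**Remark 3** (Sources of the ideas). The telescoping step goes back to Barron (1987). The passage from stochastic exp-concavity to an oracle inequality is that of Juditsky et al. (2008) and Audibert (2009), and we include its few lines.

It is classical that a strongly convex Lipschitz loss is exp-concave (see Hazan et al., 2007). Wintenberger (2021) gives a stochastic analogue for a different, second-order condition. The gain of a variance term from strong convexity is used by Lecué and Rigollet (2014), Gu and Zou (2019) and Høgsgaard et al. (2026). Comparison with an independent copy is standard, as is termwise estimation of the exponential series (see Vershynin, 2010, Lemma 5.15).

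Our contribution is the direct proof of Lemma 1, in which these devices replace Catoni's lemma, the third-moment calculation and both exponential moment estimates.

## 3 Two Examples on the Tuning Parameter

We show that (5) and (6) can fail if either correction in Remark 1 is left out, or if both are. The examples share one design, which satisfies all the other assumptions of Gu and Zou.

Take $\tau=1/2$, so that $\Psi_\tau(u)=u^2/2$ and (5) is equivalent to (6). Let $Y=C_0\varepsilon$ be independent of $\mathbf X$, so that $e_\tau=0$. Write $A=A_\tau$, and use the constant candidates $f_1=A/2$ and $f_2=A$ with prior $(1-q,q)$. Choose $B_\tau=K$, which gives $K_\tau=2K$ and $D_\tau=8eK$. Define

$$\rho=\mathbb E\exp\{\lambda\Psi_\tau(Y-f_1)-\lambda\Psi_\tau(Y-f_2)\}=e^{-3\lambda A^2/8}\,\mathbb Ee^{\lambda AY/2}.$$

Here $\hat e=A(1+\overline W)/2$, where $\overline W=N^{-1}\sum_{i=n_0+1}^nW_{2,i}$. Hence $R(\hat e)-R(f_1)\ge A^2\mathbb E\overline W/4$, and (5) would give

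$$\frac{\lambda A^2}4\sum_{i=n_0+1}^n\mathbb EW_{2,i}\le\log\frac1{1-q}.$$

Divide by $q$ and let $q\downarrow0$. By (3), $W_{2,n_0+1+r}/q$ tends to a product of $r$ independent factors of mean $\rho$. Fatou's lemma yields $(\lambda A^2/4)\sum_{r=0}^{N-1}\rho^r\le1$. Therefore (5) can hold for all priors and sample sizes only if

$$\rho\le1-\lambda A^2/4. \tag{8}$$

In both examples, $\lambda$ equals the first entry of the minimum in (7).

### 3.1 Distant candidates: $A_\tau$ or $A_\tau^2$?

Let $\varepsilon=\pm1$ with equal probabilities, and take $K=1$, $A=48eC_0$ and $\lambda=3/A^2$. Replace $A_\tau^2$ by $A_\tau$ in (7). As $C_0\to\infty$, the second entry of the minimum, multiplied by $A^2$, tends to $9\sqrt2\,e^{-5/4}>3$. So $\lambda$ is admissible for large $C_0$. It remains admissible if the factor $K_\tau^2=4$ is deleted as well. But

$$\rho\ge e^{-9/8}>1/4=1-\lambda A^2/4,$$

which violates (8).

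### 3.2 Rare large errors: with or without $K_\tau^2$?

Let $C_0=1$ and $h>1$. Let $\varepsilon$ take each of the values $\pm h$ with probability $1/(2h^2)$, and be zero otherwise. Since $ue^{-u}\le1/e$,

$$k^{-1}(\mathbb E|\varepsilon|^k)^{1/k}=\frac hk\,e^{-2(\log h)/k}\le\frac h{2e\log h}.$$

Take the right side as $K$, so that $D_\tau=4h/\log h$. Set $\lambda=1/100$ and $A=50/D_\tau$.

Delete $K_\tau^2$ from (7). As $h\to\infty$, the second entry of the minimum tends to $(32\sqrt2\,e^{1/4})^{-1}>1/100$, so $\lambda$ is admissible for large $h$. However, $\lambda A^2=O(h^{-2}\log^2h)$, whereas

$$\mathbb Ee^{\lambda AY/2}-1=h^{-2}\left\{\cosh\left(\frac{\log h}{16}\right)-1\right\}\sim\frac12h^{-31/16}.$$

Thus $\rho>1$ for large $h$, which again violates (8).

## Appendix: Proofs

The derivative $\Psi_\tau'$ is continuous and piecewise linear, with slopes $2\underline c$ and $2\bar c$. It is therefore $2\bar c$-Lipschitz, and integration gives

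$$\underline c\,t^2\le\Psi_\tau(u+t)-\Psi_\tau(u)-\Psi_\tau'(u)t\le\bar c\,t^2,\qquad u,t\in\mathbb R. \tag{9}$$

In the following lemma we fix a covariate value $\mathbf x$ at which (1), (C2) and (C3) hold. Expectations are conditional on $\mathbf X=\mathbf x$, and $e_\tau$ stands for $e_\tau(\mathbf x)$.

**Lemma 1.** *Let $(w_j)$ be a probability vector, and let $a_j$ be numbers with $|a_j-e_\tau|\le A_\tau$. Put $\bar a=\sum_jw_ja_j$ and $U_j=\Psi_\tau(Y-\bar a)-\Psi_\tau(Y-a_j)$. If $\lambda$ satisfies (4), then*

$$\mathbb E\sum_jw_je^{\lambda U_j}\le1.$$

*Proof.* Let $d_j=\bar a-a_j$ and $v=\sum_jw_jd_j^2$. Apply (9) with $u=Y-\bar a$ and $t=d_j$, and average over $j$. Since $\sum_jw_jd_j=0$,

$$\sum_jw_jU_j\le-\underline c\,v. \tag{10}$$

Let $Y'$ be an independent copy of $Y$. For every $a$ with $|a-e_\tau|\le A_\tau$, equation (1) and the Lipschitz property give

$$|\Psi_\tau'(Y-a)|=\big|\mathbb E\{\Psi_\tau'(Y-a)-\Psi_\tau'(Y'-e_\tau)\mid Y\}\big|\le2\bar c\,(A_\tau+C_0|\varepsilon|+C_0\mathbb E|\varepsilon|).$$

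By the mean value theorem, $|U_j|$ is at most $|d_j|$ times the right side. For $k\ge2$, Minkowski's inequality and (C3) then give

$$(\mathbb E|U_j|^k)^{1/k}\le2\bar c\,\{A_\tau+(k+1)C_0K\}|d_j|\le kL|d_j|. \tag{11}$$

Put $s_j=\lambda L|d_j|$. Since $|d_j|\le2A_\tau$ and $L\ge\underline cA_\tau$, condition (4) gives $s_j\le1/4$. The series $\sum_{k\ge2}(ks_j)^k/k!$ has first term $2s_j^2$ and successive ratios $(1+1/k)^ks_j\le3/4$, so its sum is at most $8s_j^2$. Expanding the exponential and using (10), (11) and (4), we obtain

$$\mathbb E\sum_jw_je^{\lambda U_j}\le1-\lambda\underline c\,v+\sum_jw_j\sum_{k\ge2}\frac{(ks_j)^k}{k!}\le1-\lambda v(\underline c-8\lambda L^2)\le1.\qquad\square$$

*Proof of Theorem 1.* For an estimator $f$, apply (9) with $u=Y-e_\tau(\mathbf X)$ and $t=e_\tau(\mathbf X)-f(\mathbf X)$. The linear term has conditional mean zero by (1), so

$$R(e_\tau)+\underline c\,\mathbb E(f(\mathbf X)-e_\tau(\mathbf X))^2\le R(f)\le R(e_\tau)+\bar c\,\mathbb E(f(\mathbf X)-e_\tau(\mathbf X))^2.$$

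In particular $R(e_\tau)\le R(m)\le\bar cC_0^2$, and all risks below are finite. The same display shows that (5) implies (6).

To prove (5), consider a single split. For $n_0<i\le n$, set

$$U_{j,i}=\Psi_\tau(Y_i-g_i(\mathbf X_i))-\Psi_\tau(Y_i-f_j(\mathbf X_i)),\qquad S_i=\sum_jW_{j,i}e^{\lambda U_{j,i}}.$$

The candidates and the weights $W_{j,i}$ are determined before observation $i$ and are independent of it. Hence $\mathbb EU_{j,i}=R(g_i)-R(f_j)$. Conditioning on them and on $\mathbf X_i$, Lemma 1 gives $\mathbb ES_i\le1$.

By (3), $W_{j,i+1}=W_{j,i}e^{\lambda U_{j,i}}/S_i$. Fix $j$ with $\pi_j>0$, take logarithms and sum over $i$. Since $W_{j,n+1}\le1$ and $\log s\le s-1$,

$$\lambda\sum_iU_{j,i}=\log\frac{W_{j,n+1}}{\pi_j}+\sum_i\log S_i\le\log\frac1{\pi_j}+\sum_i(S_i-1).$$

Taking expectations and using the convexity of $\Psi_\tau$, we get

$$R(\hat e)\le\frac1N\sum_iR(g_i)\le R(f_j)+\frac{\log(1/\pi_j)}{\lambda N}.$$

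This is (5) for a single split. Every split obeys the same bound, so by convexity their average does too. $\square$
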